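\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stacked Instruments: Minimax Regret for Bandits\\ with Endogenous Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many economic uses of bandit algorithms, the features of an arm respond to unobserved shocks that also move the reward. Zhang, Chen and Singh address this with $k$ instruments for $d$ endogenous features and obtain regret $\tO(k\sqrt T)$ over $T$ rounds. The same rate is available by ignoring the features. We determine how much can be gained by using them. Let $\sigma$ be the noise level of the reward given the instrument, and let $\tau\le\sigma$ be the level left after partialling out the structural error. We propose an algorithm, \textit{StackIV}, whose regret is $\tO((\sigma d+\tau k)\sqrt T+k)$ for adaptively chosen arm sets and arbitrarily weak instruments, and we prove a matching lower bound on the leading term. Under strong confounding this improves the earlier rate by a factor of up to $k/d$. We also find the minimax rate, up to logarithms, in two finite-armed settings. With a bounded number of arms per round it is $\sqrt{(\sigma^2d+\tau^2k)T}$. With Gaussian errors and a fixed set of at least $k$, and at most polynomially many, arms it is $\sqrt{T\min\{\sigma^2k,\ \sigma^2d+\sigma\tau d\sqrt k+\tau^2k\sqrt d\}}$. The last rate can be polynomially larger than the combined cost of learning each stage when the other is known.
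\end{abstract}

\section{Introduction}

Online platforms learn by acting: they show a product, record the response, and adjust. Linear contextual bandits are the usual model of this process, and their theory treats the features of an arm as unrelated to the noise in its reward. In markets the two are often related. A seller who foresees strong demand raises the price, so price and sales both move with a shock that the platform never sees.

Zhang, Chen and Singh \cite{zcs} brought instrumental variables to this problem. Their learner chooses an arm by its $k$-dimensional instrument and then observes $d$ endogenous features and a reward. Their main theorem bounds the regret of the \textit{BanditIV} algorithm by $\tO(k\sqrt T)$. With $1$-subgaussian errors and causal coefficient $\beta_0$, the explicit bound is at least of order $(d+\|\beta_0\|k)\sqrt T$. But the mean reward is linear in the instrument, so an ordinary linear bandit that discards the features also attains $\tO(k\sqrt T)$. This leaves open how far the instrumental-variable structure can reduce regret.

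Our starting point is that the structural error has mean zero under every arm. Subtracting a multiple of it from the reward therefore changes no arm's value, and it can lower the noise level from $\sigma$ to some $\tau\le\sigma$. When a common shock drives both features and reward, $\tau$ is small. The obstacle is that the structural error depends on $\beta_0$, which weak instruments may not identify. We avoid estimating $\beta_0$. Instead we regress the reward on one-step-ahead forecasts of the features \emph{and of the reward itself}.

The paper makes three contributions, summarized in Table~\ref{tab}.
\begin{itemize}
\item We prove that \textit{StackIV} has regret $\tO((\sigma d+\tau k)\sqrt T+k)$. No rank or eigenvalue condition is needed, and the error covariance is not known to the learner.
\item We show that both leading terms are necessary. For Gaussian errors, the term $\tau k\sqrt T$ is necessary for every nonzero $\beta_0$ and every nonsingular covariance, with $\tau$ at its smallest admissible value.
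\item We give matching upper and lower bounds, up to logarithms, for a bounded number of arms and for a large fixed set of arms. In the second case the two stages interact and the rate has three terms.
\end{itemize}
The improvement is in the order of the regret whenever $\tau\ll\sigma$ and $d\ll k$ by sufficient margins. When $\tau$ is comparable to $\sigma$, our lower bounds show that the features cannot improve the order.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Arm sets & Earlier bound & Minimax rate (this paper)\\
\midrule
Any size, adaptive & $\min\{\sigma k,\ d+\|\beta_0\|k\}$ \cite{aps,zcs} & $\sigma d+\tau k$\\
Bounded size, adaptive & $\sigma\sqrt k$ \cite{fr,jin} & $\sigma\sqrt d+\tau\sqrt k$\\
Fixed, size $k$ to $k^{O(1)}$ & $\sigma\sqrt k$ \cite{ls,lwz} & $\min\{\sigma\sqrt k,\ \sigma\sqrt d+\sqrt{\sigma\tau d}\,k^{1/4}+\tau d^{1/4}\sqrt k\}$\\
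\bottomrule
\end{tabular}
\caption{Coefficient of $\sqrt T$ in the regret, up to logarithms. The bound of \cite{zcs} is for $1$-subgaussian errors. The last row assumes Gaussian errors.}
\label{tab}
\end{table}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:set} states the model. Section~\ref{sec:alg} presents \textit{StackIV} with its upper and lower bounds. Section~\ref{sec:fixed} treats a fixed set of arms. All proofs are in the appendices.

\medskip\noindent\textbf{Notation.} A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_A=\sqrt{x'Ax}$, and $\iota_j$ for the $j$th coordinate vector. The letters $c,C$ denote positive universal constants that may change between lines, and $\tO$ hides logarithmic factors.

\section{Literature review}\label{sec:lit}

Three lines of work bear on our results: linear bandits, bandits with instruments or side observations, and the econometrics of reduced forms.

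Any linear bandit algorithm can be run on instruments and rewards alone. This gives $\tO(\sigma k\sqrt T)$ for arbitrary arm sets \cite{dhk,aps}, and $\tO(\sigma\sqrt{kT})$ for polynomially many arms fixed in advance \cite{clrs,lwz,ls}. For $K$ adaptively chosen arms, SquareCB \cite{fr} gives $\tO(\sqrt{KkT})$ at unit noise, and Jin \cite{jin} recently showed that the minimax rate is $K^{1/4}\sqrt{kT}$ for $K\le k$. All of these bounds charge the full reward noise to each of the $k$ directions.

The closest work is \cite{zcs}, whose protocol and regret we adopt. Kallus \cite{kallus} studied finitely many arms that act as instruments. Della Vecchia and Basu \cite{db} give an $\tO(\sqrt{dkT})$ bound under a relevance condition, for a learner that selects arms by their covariates. In the protocol of \cite{zcs} the covariates appear only after the choice, and Theorem~\ref{thm:lower} rules out that rate as a general guarantee. Wang et al.\ \cite{wang} study covariates revealed after the choice. They obtain a $T^{3/4}$ bound for an algorithm that regresses on forecasts of the covariates. Their $\sqrt T$ algorithm regresses on the realized covariates, which requires exogeneity. Verma and coauthors \cite{vh,vdsl} reduce bandit noise with observed control variates. Our control variate is unobserved, because it involves the unknown $\beta_0$.

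That overidentifying restrictions can sharpen reduced-form estimates is classical; see Dhrymes \cite{dhrymes} for an asymptotic comparison. Keeping an observation out of its own fitted value is the idea behind jackknife instrumental variables \cite{aik}. Regressing an outcome on held-out forecasts is known as stacking \cite{wolpert}, and Coey and Cunningham \cite{cc} use a split-sample version to combine metrics across experiments. We use these ideas in a sequential form. To our knowledge, the rates in the last column of Table~\ref{tab} are new.

\section{Problem Setting}\label{sec:set}

Fix $1\le d\le k$ and $T\ge2$. In round $t$, nature presents a nonempty finite \emph{menu} $\mathcal Z_t\subset\R^k$ with one instrument vector per arm. The menu may depend on the past. The learner chooses $z_t\in\mathcal Z_t$ and observes
\[
x_t=\Gamma_0'z_t+u_t\in\R^d,\qquad y_t=\beta_0'x_t+e_t\in\R .
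\]
The parameters $\Gamma_0\in\R^{k\times d}$ and $\beta_0\in\R^d$ are unknown, and $u_t$ may be correlated with the structural error $e_t$. With $\theta_0=\Gamma_0\beta_0$ and $v_t=\beta_0'u_t+e_t$, the reduced form is $y_t=\ip{z_t}{\theta_0}+v_t$. The regret is
\[
R_T=\sum_{t=1}^T\max_{z\in\mathcal Z_t}\ip{z-z_t}{\theta_0}.
\]

Let $\mathcal F_{t-1}$ contain everything that happens before $(u_t,e_t)$ is drawn, including $z_t$. A variable $\eta_t$ is conditionally $\nu$-subgaussian if $\E[e^{a\eta_t}\mid\mathcal F_{t-1}]\le e^{a^2\nu^2/2}$ for all real $a$.

\begin{assumption}\label{a:noise}
For known $0\le\tau\le\sigma$ and an unknown $c_0\in\R$, the error $v_t$ is conditionally $\sigma$-subgaussian and $r_t=v_t-c_0e_t$ is conditionally $\tau$-subgaussian.
\end{assumption}

The second condition is no restriction, since $c_0=0$ permits $\tau=\sigma$. The choice $c_0=1$ gives $r_t=\beta_0'u_t$. For Gaussian errors the best $c_0$ is the regression coefficient of $v_t$ on $e_t$, and the smallest admissible $\tau^2$ is
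\[
\tau_*^2=\Var(v_t\mid e_t)=\beta_0'\Var(u_t\mid e_t)\beta_0 .
\]

Put $p=d+1$, $w_t=(x_t',y_t)'\in\R^p$ and $\alpha_0=(c_0\beta_0',\,1-c_0)'$. Our upper bounds rest on the identity
\begin{equation}\label{eq:key}
\alpha_0'w_t=y_t-c_0e_t=\ip{z_t}{\theta_0}+r_t .
\end{equation}
An unknown combination of the observations thus has the same mean as the reward, with noise level $\tau$.

\begin{assumption}\label{a:scale}
Every offered arm satisfies $|\ip z{\theta_0}|\le1$. For a known $L\ge1$, every offered arm has $\|z\|\le L$, and $\|\theta_0\|\le L$, $\|\alpha_0\|\le L$ and $\E\|w_t\|^2\le L^2$.
\end{assumption}

The constant $L$ enters the bounds only through a logarithm.

\section{StackIV Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} follows the two-stage optimistic design of \cite{zcs}, with a different second stage. For a failure probability $\delta\in(0,1)$, set $\gamma=1/(L^2T)$, $\ell=\log(4L^4T^3/\delta)$ and
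\[
G=\sqrt{T^{-1}+\tau^2(k+4)\ell},\qquad F=\sqrt{T^{-1}+\sigma^2(p+4)\ell},\qquad B=F+2G .
\]

\textbf{Estimation:} The first stage regresses all of $w_t$, including the reward, on the instrument:
\begin{equation}\label{eq:first}
U_t=\gamma I_k+\sum_{s\le t}z_sz_s',\qquad \hat\Pi_t=U_t^{-1}\sum_{s\le t}z_sw_s',\qquad h_t(z)=\hat\Pi_{t-1}'z .
\end{equation}
Write $h_t=h_t(z_t)$ and $\mathcal I_t=\{s\le t:\|z_s\|_{U_{s-1}^{-1}}\le1\}$. The second stage regresses the reward on these forecasts:
\begin{equation}\label{eq:second}
W_t=\gamma I_p+\sum_{s\in\mathcal I_t}h_sh_s',\qquad \hat\alpha_t=W_t^{-1}\sum_{s\in\mathcal I_t}h_sy_s,\qquad \hat y_t(z)=\ip{h_t(z)}{\hat\alpha_{t-1}} .
\end{equation}
Including the forecast of the reward lets the second stage compete with every $c_0$, whereas the fitted features alone correspond to $c_0=1$. In addition, $h_s$ is never revised. \textit{BanditIV} refits its past regressors, which makes them depend on the errors of their own rounds, so martingale bounds do not apply to them directly.

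\textbf{Confidence Sets:} The radius $G$ controls the first stage in the single direction $\alpha_0$. The radius $B$ controls $\hat\alpha_t-\alpha_0$. Together they give the width
\[
\omega_t(z)=B\|h_t(z)\|_{W_{t-1}^{-1}}+G\|z\|_{U_{t-1}^{-1}} .
\]

\textbf{Execution:} The learner plays the arm with the highest upper confidence bound. With rank-one updates, a round with $K$ arms takes $O(Kk^2)$ arithmetic operations.

\begin{algorithm}[ht]
\caption{StackIV}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\sigma,\tau,L,T,\delta$
\For{$t=1,\dots,T$}
\State Observe $\mathcal Z_t$ and play $z_t\in\arg\max_{z\in\mathcal Z_t}\{\hat y_t(z)+\omega_t(z)\}$
\State Observe $(x_t,y_t)$ and update \eqref{eq:first} and \eqref{eq:second}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:noise} and \ref{a:scale}, with probability at least $1-\delta$, StackIV satisfies
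\[
R_T\le2B\sqrt{2pT\ell}+2G\sqrt{2kT\ell}+12k\ell\le C\ell\big[(\sigma d+\tau k)\sqrt T+k\big].
\]
\end{theorem}

\begin{remark}
Suppose, as in the analysis of \cite{zcs}, that $e_t$ is $1$-subgaussian and $u_t$ has independent $1$-subgaussian coordinates. Taking $c_0=1$ gives $\sigma d+\tau k\le d+2\|\beta_0\|k$, which recovers their rate. Other values of $c_0$ can do much better. Let $d=1$, $\beta_0=1$ and $e_t\sim N(0,1/2)$, and let $u_t$ be $e_t$ plus an independent $N(0,1/(2k^2))$ error. Then $c_0=2$ permits $\tau=1/k$. Theorem~\ref{thm:main} gives $\tO(\sqrt T+k)$, while the bounds of \cite{zcs,aps} are of order $k\sqrt T$.
\end{remark}

\begin{remark}
The lemmas below hold for any rule of choosing arms. Playing a random arm in $N$ rounds, as $\epsilon$-\textit{BanditIV} does to support inference, therefore adds at most $2N$ to the bound.
\end{remark}

With few arms, the same forecasts should be used differently. Call $z$ \emph{covered} in round $t$ if $\|z\|_{U_{t-1}^{-1}}\le1$ and $\|h_t(z)\|_{W_{t-1}^{-1}}\le1$. Suppose that $|\mathcal Z_t|\le K$. \textit{Randomized StackIV} plays an uncovered arm if there is one. Otherwise it uses inverse gap weighting \cite{al,fr}. Let $\bar y_t$ be $\hat y_t$ clipped to $[-1,1]$, and let $\hat z$ maximize it. Each $z\ne\hat z$ is played with probability
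\[
\pi_t(z)=\frac1{K+\kappa(\bar y_t(\hat z)-\bar y_t(z))},\qquad \kappa=\sqrt{\frac{KT}{F^2+G^2}},
\]
and $\hat z$ is played with the remaining probability.

\begin{theorem}\label{thm:few}
Under Assumptions \ref{a:noise} and \ref{a:scale}, if $|\mathcal Z_t|\le K$ for all $t$, Randomized StackIV with $\delta=T^{-2}$ satisfies
\[
\E R_T\le C\Big[\sqrt{K(\sigma^2d+\tau^2k)T\ell}+\sqrt K+k\ell\Big].
\]
\end{theorem}

Both theorems follow from two lemmas. Let $m_s=\alpha_0'h_s-\ip{z_s}{\theta_0}$ be the error that the first stage passes to the second.

\begin{lemma}[First stage]\label{lem:first}
For any rule of choosing arms, with probability at least $1-\delta/3$,
\[
\|\hat\Pi_t\alpha_0-\theta_0\|_{U_t}\le G\quad(0\le t\le T)\qquad\text{and}\qquad\sum_{s\in\mathcal I_T}m_s^2\le3G^2 .
\]
\end{lemma}

\begin{lemma}[Second stage]\label{lem:second}
Let $\mathcal J$ be the set of rounds in which $z_t$ is covered. For any rule of choosing arms, with probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:first} hold together with the following.
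\begin{itemize}
\item[(i)] $\|\hat\alpha_t-\alpha_0\|_{W_t}\le B$ for $0\le t\le T$.
\item[(ii)] $T-|\mathcal J|\le6k\ell$, \ $\sum_{t\in\mathcal J}\|z_t\|^2_{U_{t-1}^{-1}}\le2k\ell$, \ and \ $\sum_{t\in\mathcal J}\|h_t\|^2_{W_{t-1}^{-1}}\le2p\ell$.
\item[(iii)] $\sum_{t\in\mathcal J}(\hat y_t(z_t)-\ip{z_t}{\theta_0})^2\le6F^2+12G^2$.
\end{itemize}
\end{lemma}

Summing the confidence widths would bound $\sum m_s^2$ only by a multiple of $k\ell G^2$. The sharper bound in Lemma~\ref{lem:first} is what keeps a factor $\sqrt d$ out of the term $\tau k\sqrt T$.

\subsection{Lower Bounds}

Fix $0<\tau\le\sigma$. Let $\mathcal M$ be the class of instances in which $u_t\sim N(0,\tau^2I_d)$ and $v_t\sim N(0,\sigma^2)$ are independent of each other and of the past, $\|\beta_0\|\le1$, $\|\theta_0\|\le\sqrt k$, and every offered arm has $\|z\|\le1$ and $\|\Gamma_0'z\|\le1$. Here $e_t=v_t-\beta_0'u_t$, so the endogeneity is classical measurement error. These instances satisfy Assumptions \ref{a:noise} and \ref{a:scale} with $c_0=1$ and $L^2=k+2+\sigma^2p$.

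\begin{theorem}\label{thm:lower}
Let $T\ge\sigma^2k^2$. For every algorithm, some instance in $\mathcal M$ has
\[
\E R_T\ge\tfrac1{12}(\sigma d+\tau k)\sqrt T,
\]
and some instance in $\mathcal M$ with two arms per round has $\E R_T\ge\frac1{12}\sqrt{(\sigma^2d+\tau^2k)T}$.
\end{theorem}

The coefficient of $k$ is also sharp for each individual Gaussian error law.

\begin{proposition}\label{prop:each}
Fix any $\beta_0\ne0$ and any centered nonsingular Gaussian law for i.i.d.\ errors $(u_t,v_t)$, both known to the learner. Let $T\ge\tau_*^2k^2$. For every algorithm there are a menu and a $\Gamma_0$, with mean rewards in $[-1,1]$, such that $\E R_T\ge\tau_*k\sqrt T/4$.
\end{proposition}

\begin{remark}
With nonsingular Gaussian errors and fixed $T$, the expected regret of an algorithm on our menus is continuous in $\Gamma_0$. Requiring $\Gamma_0$ to have full column rank, as \cite{zcs} does, therefore changes our lower bounds by an arbitrarily small amount.
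\end{remark}

\section{A Fixed Menu of Many Arms}\label{sec:fixed}

Now suppose that the same menu of $K$ arms is offered in every round.

\begin{assumption}\label{a:gauss}
The vector $(u_t',v_t)'$ is independent of $\mathcal F_{t-1}$ and has law $N(0,\Omega)$, where $\Omega$ is nonsingular and unknown. Also $\tau>0$.
\end{assumption}

If $\Gamma_0$ were known, phased elimination \cite[Chapter 22]{ls} would give regret of order $\sigma\sqrt{dT}$ up to logarithms. If $\alpha_0$ were known, it would give $\tau\sqrt{kT}$. The first two rows of Table~\ref{tab} suggest that the minimax regret is the sum of these. It can be much larger. Define
\[
D_0=\sigma^2d+\sigma\tau d\sqrt k+\tau^2k\sqrt d,\qquad D=\min\{\sigma^2k,D_0\},\qquad \ell_K=\log(2KT).
\]

\begin{theorem}\label{thm:fixed}
Under Assumptions \ref{a:noise}--\ref{a:gauss}, on any fixed menu of $K$ arms, the elimination algorithm described below satisfies $\E R_T\le C\ell_K(\sqrt{DT}+k)$.
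\end{theorem}

\begin{theorem}\label{thm:fixedlower}
Let $k\ge8$ and $T\ge(1+\sigma^2)k$. For every algorithm, some instance in $\mathcal M$ with the fixed menu $\{\iota_1,\dots,\iota_k\}$ has $\E R_T\ge c\sqrt{DT}/(\log k)^{1/4}$.
\end{theorem}

\begin{remark}
The term $\tau^2k\sqrt d$ is the cost of finding one arm whose mean feature is shifted in an unknown direction. The term $\sigma\tau d\sqrt k$ arises when all arms have shifts of similar length, so that the rewards must first reveal something about the useful direction. Take $\sigma=1$ and $k=d^2$. For $\tau=d^{-3/4}$ the middle term dominates and $D\asymp d^{5/4}$, although $\sigma^2d+\tau^2k\asymp d$. For $\tau=d^{-3/8}$ the last term dominates and $D\asymp d^{7/4}$. Both values are polynomially smaller than $\sigma^2k=d^2$.
\end{remark}

The algorithm uses a sufficiently large universal constant $C_1$.

\textbf{Whitening:} Pull one arm $2n_0$ times, where $n_0=\lceil C_1(p+\ell_K)\rceil$, and set
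\[
\hat\Omega=\frac1{2n_0}\sum_{i\le n_0}(w_{2i}-w_{2i-1})(w_{2i}-w_{2i-1})' .
\]
Afterwards put $\tilde w_t=(2\hat\Omega)^{-1/2}w_t$, and let $a_z\in\R^p$ be its mean under arm $z$.

\textbf{Surveys:} For a set $\mathcal A$ of arms, Lemma~\ref{lem:span} provides $z^1,\dots,z^{2k}\in\mathcal A$ such that every $z\in\mathcal A$ equals $\sum_i\psi_i(z)z^i$ with $\|\psi(z)\|\le1$. A \emph{survey of depth $n$} pulls each $z^i$ exactly $n$ times. It estimates $a_z$ by combining the $2k$ sample means of $\tilde w$ with weights $\psi(z)$.

\textbf{Elimination:} Start with $\mathcal A$ equal to the menu. In phase $j=1,2,\dots$, put $\varepsilon=2^{-j}$, compute estimates $\hat\mu(z)$ for $z\in\mathcal A$, and discard every arm whose estimate is more than $36\varepsilon$ below the largest. If $D_0\le\sigma^2k$, the estimates come from Algorithm~\ref{alg:est}. Otherwise they come from one survey of depth $\lceil C_1\sigma^2\ell_K/\varepsilon^2\rceil$, applied to $y$ in place of $\tilde w$.

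\begin{algorithm}[ht]
\caption{Estimating the mean rewards on $\mathcal A$}\label{alg:est}
\begin{algorithmic}
\State Set $\lambda=\varepsilon^2/\tau^2$, $n_1=\lceil C_1\ell_KD/(d\varepsilon^2)\rceil$, $n_2=\lceil C_1\ell_KD/(k\varepsilon^2)\rceil$, $\mathcal U=\mathcal A$, $\hat\mu\equiv0$
\For{$\lceil5\ell_K\rceil$ passes, stopping early if $\mathcal U=\emptyset$}
\State Draw $4p$ \emph{anchor} arms independently and uniformly from $\mathcal U$; pull each $2n_1$ times
\State Let row $i$ of $\hat A$ be the mean of $\tilde w'$ over the first $n_1$ pulls of anchor $i$
\State Let entry $i$ of $Y$ be the mean reward over the last $n_1$ pulls of anchor $i$
\State Set $H=\hat A'\hat A+\lambda I_p$ and $\hat\vartheta=H^{-1}\hat A'Y$
\State Run two surveys of $\mathcal A$ of depth $n_2$, giving estimates $\hat a_z$ and $\check a_z$
\State For each $z\in\mathcal U$ with $\hat a_z'H^{-1}\check a_z\le5$, set $\hat\mu(z)=\ip{\hat a_z}{\hat\vartheta}$ and remove $z$ from $\mathcal U$
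\EndFor
\end{algorithmic}
\end{algorithm}

The second stage is fitted on only $4p$ arms, so that their mean features are measured precisely. The test in the last line identifies the arms to which the fit can safely be extrapolated.

\section{Conclusion}

In the bandit model of \cite{zcs}, only $d$ directions need to be learned at the full noise level $\sigma$. The remaining instrument directions can be learned at the residual level $\tau$, and a two-stage forecast achieves this without identifying the causal coefficient. We established the minimax rate, up to logarithms, for unrestricted menus, for menus of bounded size, and for large fixed menus with Gaussian errors. Two questions are not settled here. We do not give the sharp rate for changing menus of intermediate size, and our algorithms take upper bounds on $\sigma$ and $\tau$ as inputs.

\section*{Appendix}

Appendix A proves the results stated above. It relies on Lemmas \ref{lem:rec}--\ref{lem:gauss}, which are collected in Appendix B.

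\subsection*{Appendix A. Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:second}. For every $z$,
\[
\hat y_t(z)-\ip z{\theta_0}=\ip{h_t(z)}{\hat\alpha_{t-1}-\alpha_0}+\ip z{\hat\Pi_{t-1}\alpha_0-\theta_0}.
\]
By Cauchy--Schwarz, this is at most $\omega_t(z)$ in absolute value. The best mean reward in round $t$ is therefore at most $\hat y_t(z_t)+\omega_t(z_t)$, and the regret of that round is at most $2\omega_t(z_t)$. It is also at most $2$. Use the first bound on $\mathcal J$ and the second elsewhere. Lemma~\ref{lem:second}(ii) and Cauchy--Schwarz give the first inequality of the theorem. The second follows from $p\le2d\le2k$ and $\ell\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
By \eqref{eq:key},
\[
\hat\Pi_t\alpha_0-\theta_0=U_t^{-1}\Big(\sum_{s\le t}z_sr_s-\gamma\theta_0\Big).
\]
Apply Lemma~\ref{lem:rec}(c) with $\phi_s=z_s$, $\eta_s=r_s$, $\mu=\theta_0$ and failure probability $\delta/3$. Then $f_s=m_s$. We have $\gamma\|\theta_0\|^2\le1/T$, $\log(3/\delta)\le\ell$ and
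\begin{equation}\label{eq:detU}
\log\det(U_T/\gamma)\le k\log(1+L^4T^2)\le k\ell .
\end{equation}
Hence, for all $t\le T$,
\[
\|\hat\Pi_t\alpha_0-\theta_0\|_{U_t}^2+\sum_{s\le t}\frac{m_s^2}{2+\|z_s\|^2_{U_{s-1}^{-1}}}\le G^2 .
\]
For $s\in\mathcal I_T$ the denominator is at most $3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
By Markov's inequality, $\sum_{s\le T}\|w_s\|^2\le3TL^2/\delta$ with probability at least $1-\delta/3$. For $t\in\mathcal I_T$ and a unit vector $b$, inequality \eqref{eq:proj} gives
\[
|b'h_t|\le\|z_t\|_{U_{t-1}^{-1}}\Big\|\sum_{s<t}z_s\,b'w_s\Big\|_{U_{t-1}^{-1}}\le\Big(\sum_{s<t}\|w_s\|^2\Big)^{1/2}.
\]
On this event, therefore,
\begin{equation}\label{eq:detW}
\log\det(W_T/\gamma)\le p\log(1+3L^4T^3/\delta)\le p\ell .
\end{equation}
Lemma~\ref{lem:rec}(a), with \eqref{eq:detU} and \eqref{eq:detW}, bounds the two sums in (ii). It also shows that at most $2k\ell$ rounds lie outside $\mathcal I_T$ and at most $2p\ell\le4k\ell$ rounds lie in $\mathcal I_T\setminus\mathcal J$. This proves (ii).

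Since $y_s=\alpha_0'h_s-m_s+v_s$, we can write
\[
\hat\alpha_t-\alpha_0=W_t^{-1}(S^v_t-S^m_t),\qquad S_t^v=\sum_{s\in\mathcal I_t}h_sv_s-\gamma\alpha_0,\qquad S_t^m=\sum_{s\in\mathcal I_t}h_sm_s .
\]
Put $f_t^v=h_t'W_{t-1}^{-1}S^v_{t-1}$ and $f_t^m=h_t'W_{t-1}^{-1}S^m_{t-1}$. The vector $\phi_s=h_s\mathbf 1\{s\in\mathcal I_s\}$ is $\mathcal F_{s-1}$-measurable. Apply Lemma~\ref{lem:rec}(c) with $\eta_s=v_s$, $\mu=\alpha_0$ and failure probability $\delta/3$. Intersect its event with the Markov event and the event of Lemma~\ref{lem:first}. The intersection has probability at least $1-\delta$, and on it
\[
\|S_t^v\|_{W_t^{-1}}\le F\quad(t\le T),\qquad\sum_{t\in\mathcal J}(f^v_t)^2\le3F^2 .
\]
Next apply the deterministic Lemma~\ref{lem:rec}(b) with the same $\phi_s$, with $\eta_s=m_s\mathbf 1\{s\in\mathcal I_s\}$, and with $\mu=0$. Since $\sum\eta_s^2\le3G^2$, it gives
\[
\|S^m_t\|_{W_t^{-1}}\le\sqrt3\,G\quad(t\le T),\qquad\sum_{t\in\mathcal J}(m_t-f_t^m)^2\le6G^2 .
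\]
The triangle inequality proves (i). Finally, $\hat y_t(z_t)-\ip{z_t}{\theta_0}=f_t^v+(m_t-f_t^m)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
We first repeat the one-round calculation of \cite{fr}. Consider a round in which all arms are covered, and let $z^*$ be a best arm. Put
\[
g(z)=\bar y_t(\hat z)-\bar y_t(z),\qquad \xi(z)=\bar y_t(z)-\ip z{\theta_0},\qquad \mathcal E_t=\sum_z\pi_t(z)\xi(z)^2 .
\]
The conditional expected regret of the round equals
\[
\sum_z\pi_t(z)g(z)+\sum_z\pi_t(z)\xi(z)-\xi(z^*)-g(z^*).
\]
The first sum is at most $K/\kappa$, and the second is at most $1/(2\kappa)+\kappa\mathcal E_t/2$. Every arm, including $\hat z$, satisfies $1/\pi_t(z)\le K+\kappa g(z)$. Hence
\[
-\xi(z^*)\le\frac\kappa2\pi_t(z^*)\xi(z^*)^2+\frac1{2\kappa\pi_t(z^*)}\le\frac{\kappa\mathcal E_t}2+\frac K{2\kappa}+g(z^*).
\]
The round thus costs at most $2K/\kappa+\kappa\mathcal E_t$ in conditional expectation.

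All such rounds belong to $\mathcal J$, and $\mathcal E_t$ is the conditional mean of $\xi(z_t)^2\le4$. Clipping can only reduce the forecast error. By Lemma~\ref{lem:second}(iii), the expected sum of $\mathcal E_t$ over these rounds is at most $6F^2+12G^2+4T\delta\le12(F^2+G^2)$. By Lemma~\ref{lem:second}(ii), the other rounds cost at most $12k\ell+2T\delta$ in expectation. Therefore $\E R_T\le14\sqrt{KT(F^2+G^2)}+12k\ell+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:assouad} to two families. In the first, $\Gamma_0'=[I_d\ \ 0]$, $\beta_0=\theta\in\R^d$, and the arms are supported on the first $d$ coordinates. The law of $x_t$ given $z_t$ does not depend on $\theta$, so the lemma applies with $(n,\nu)=(d,\sigma)$.

In the second, $\beta_0=\iota_1$ and $\Gamma_0=\theta\iota_1'$ with $\theta\in\R^k$. The reward and the first feature are independent measurements of $\ip z\theta$, and the other features are pure noise. The lemma applies with $n=k$ and $\nu^{-2}=\sigma^{-2}+\tau^{-2}$, so that $\tau/\sqrt2\le\nu\le\sigma$.

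In both families $\|\theta\|=\nu n/(2\sqrt T)\le1/2$, so the instances lie in $\mathcal M$. For each type of menu, take the larger of the two resulting bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:each}]
Let $\Omega$ be the covariance of $(u_t',v_t)'$, and let $c_0$ be the regression coefficient of $v_t$ on $e_t$. Then $\Cov(e_t,r_t)=0$ and $\Cov(v_t,r_t)=\alpha_0'\Omega\alpha_0=\tau_*^2$. This is positive because $\alpha_0\ne0$. Put $g=\Cov(u_t,r_t)/\tau_*^2$. Then
\[
g'\beta_0=\Cov(v_t-e_t,r_t)/\tau_*^2=1,\qquad (g',1)'=\Omega\alpha_0/\tau_*^2 .
\]
Take $\Gamma_0=\theta g'$. Then $\theta_0=\theta$, and under arm $z$ the observation $w_t$ has mean $\ip z\theta\,\Omega\alpha_0/\tau_*^2$ and covariance $\Omega$. The divergence between its laws under $\theta$ and $\tilde\theta$ is $\ip z{\theta-\tilde\theta}^2/(2\tau_*^2)$. Apply Lemma~\ref{lem:assouad}(a) with $(n,\nu)=(k,\tau_*)$, noting that $\|\theta\|\le1/2$.
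\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The constants $C$ in Steps 1--3 do not depend on $C_1\ge1$, which is chosen last. For the analysis, let the algorithm continue past round $T$.

\emph{Step 1: whitening.} By Lemma~\ref{lem:gauss}, $\Omega/2\preceq\hat\Omega\preceq2\Omega$ with probability at least $1-1/T$. Condition on such an $\hat\Omega$. The noise in $\tilde w_t$ is then Gaussian with covariance at most $I_p$. For each arm, the error of a survey of depth $n$ is centered Gaussian with covariance at most $I_p/n$. Put $\vartheta=(2\hat\Omega)^{1/2}\alpha_0$. By \eqref{eq:key},
\[
\ip{a_z}\vartheta=\ip z{\theta_0},\qquad\|\vartheta\|^2\le4\alpha_0'\Omega\alpha_0\le4\tau^2 .
\]

We claim that, given the past, a phase uses at most $C(\ell_K^2D/\varepsilon^2+\ell_Kk)$ pulls, with $C$ here depending on $C_1$, and estimates every mean in $\mathcal A$ within $18\varepsilon$ with probability at least $1-T^{-2}$. If $D_0>\sigma^2k$, this follows from the Gaussian tail bound. So suppose that $D=D_0\le\sigma^2k$. A pass uses $8pn_1+4kn_2$ pulls, which gives the count. For accuracy we use
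\begin{equation}\label{eq:D}
D\ge\sigma^2d,\qquad D\ge\tau^2k\sqrt d,\qquad D\ge\sigma\tau d\sqrt k,\qquad D\ge\tau^2d^2 .
\end{equation}
The last inequality holds because $D\sigma^2k\ge D^2\ge\sigma^2\tau^2d^2k$.

Fix a pass. Steps 2 and 3 use $O(K)$ Gaussian bounds, each a scalar tail bound or an instance of Lemma~\ref{lem:gauss}. We choose their constants so that all hold except with conditional probability $(2KT)^{-6}$, and then call the pass \emph{regular}.

\emph{Step 2: the test.} Put $q_z=a_z'H^{-1}a_z$ and $\hat q_z=\hat a_z'H^{-1}\check a_z$. Let $\eta=\hat a_z-a_z$ and $\check\eta=\check a_z-a_z$. These errors are independent of each other and of $(H,\hat\vartheta)$, and
\[
\hat q_z-q_z=a_z'H^{-1}(\eta+\check\eta)+\eta'H^{-1}\check\eta .
\]
Given $H$, the first term is Gaussian with variance at most $2q_z/(\lambda n_2)$. Given also $\eta$, the second is Gaussian with variance at most $\|\eta\|^2/(\lambda^2n_2)$. In a regular pass $\|\eta\|^2\le Cp\ell_K/n_2$. By \eqref{eq:D}, $\lambda n_2\ge C_1\ell_K\sqrt d$, so
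\[
|\hat q_z-q_z|\le C\sqrt{\frac{q_z\ell_K}{\lambda n_2}}+\frac{C\ell_K\sqrt p}{\lambda n_2}\le\frac{q_z+1}2 .
\]
Thus every arm with $q_z\le3$ passes the test, and every arm that passes has $q_z\le11$.

\emph{Step 3: accuracy for arms that pass.} Let the rows of $A$ be the vectors $a_z'$ of the anchors. Write $\hat A=A+E$ and $Y=A\vartheta+\bar v$. The errors $E$ and $\bar v$ come from different pulls, so they are independent. In a regular pass, using $D\ge\tau^2d^2$,
\begin{equation}\label{eq:E}
\|E\|^2\le Cp\ell_K/n_1\le\lambda,\qquad\|\bar v\|^2\le C\sigma^2p\ell_K/n_1 .
\end{equation}
In particular, $\|E\vartheta\|\le\sqrt\lambda\|\vartheta\|\le2\varepsilon$. Since $Y=\hat A\vartheta-E\vartheta+\bar v$,
\begin{equation}\label{eq:vartheta}
\hat\vartheta-\vartheta=-\lambda H^{-1}\vartheta-H^{-1}\hat A'E\vartheta+H^{-1}\hat A'\bar v .
\end{equation}
We have $\|H^{-1}a_z\|^2\le q_z/\lambda$ and $\|\hat AH^{-1}a_z\|^2\le q_z$. The inner product of $a_z$ with each of the first two terms of \eqref{eq:vartheta} is therefore at most $2\varepsilon\sqrt{q_z}$ in absolute value. Given the anchors and $\hat A$, its inner product with the third is Gaussian with variance at most $\sigma^2q_z/n_1$. Because $D\ge\sigma^2d$, that inner product is at most $\varepsilon\sqrt{q_z}$ in absolute value in a regular pass. Hence
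\[
|\ip{a_z}{\hat\vartheta-\vartheta}|\le5\varepsilon\sqrt{q_z}.
\]

Next, $\|I-\lambda H^{-1}\|\le1$ and $\|H^{-1}\hat A'\|\le\lambda^{-1/2}$. So \eqref{eq:D}--\eqref{eq:vartheta} give
\[
\|\hat\vartheta\|\le4\tau+\frac{\tau\|\bar v\|}\varepsilon\le4\tau+\frac{C\sigma\tau d}{\sqrt D}\le C\sqrt{D/k}.
\]
Given $\hat\vartheta$, the variable $\ip\eta{\hat\vartheta}$ is Gaussian with variance at most $\|\hat\vartheta\|^2/n_2$. In a regular pass its absolute value is at most $C\sqrt{D\ell_K/(kn_2)}\le\varepsilon$. An arm that passes the test is thus estimated within $(5\sqrt{11}+1)\varepsilon\le18\varepsilon$.

\emph{Step 4: every arm eventually passes.} We use the exchangeability argument of \cite{cohen}. Put $g_z=a_z'(A'A+\lambda I)^{-1}a_z$. By \eqref{eq:E},
\[
A'A+\lambda I\preceq2\hat A'\hat A+2E'E+\lambda I\preceq3H .
\]
So $q_z\le3g_z$, and a regular pass removes every arm with $g_z\le1$.

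Draw one more arm $z$ uniformly from $\mathcal U$, and let $M=A'A+a_za_z'+\lambda I$. The values $a'M^{-1}a$ of the $4p+1$ drawn arms are exchangeable and sum to at most $p$. The last of them equals $g_z/(1+g_z)$. Hence $\Pr(g_z>1)\le2p/(4p+1)<1/2$. It follows that the expectation of $|\mathcal U|\,\mathbf 1\{\text{all passes so far are regular}\}$ at least halves with each pass. The phase therefore fails with probability at most
\[
K2^{-5\ell_K}+\lceil5\ell_K\rceil(2KT)^{-6}\le T^{-2}.
\]
This proves the claim.

\emph{Step 5: regret.} With probability at least $1-2/T$, whitening and the first $T$ phases succeed. The complementary event contributes at most $4$ to the expected regret, and whitening costs at most $4n_0\le Ck\ell_K$. On the successful event a best arm is never discarded, and the survivors of phase $j$ have gap at most $72\cdot2^{-j}$. Only surviving arms are pulled, so each pull in phase $j$ costs at most $144\cdot2^{-j}$. Put $\varepsilon_*=\ell_K\sqrt{D/T}$. The phases with $2^{-j}\le\varepsilon_*$ cost at most $144\varepsilon_*T$ in total. The others cost at most
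\[
C\sum_{j:\,2^{-j}>\varepsilon_*}\big(\ell_K^2D2^j+\ell_Kk2^{-j}\big)\le C\big(\ell_K^2D/\varepsilon_*+\ell_Kk\big).
\]
Adding these terms proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixedlower}]
On this menu, the mean feature of arm $j$ is row $j$ of $\Gamma_0$. Give each arm its own sequence of observations, revealed one per pull, and let $N_j$ be its number of pulls.

The constructions share one scheme. There is a reference law $P_0$ and a set of $m\ge8$ candidate arms. Choose a candidate $i$ with $\E_0N_i\le T/m$, and put $n=\lfloor4T/m\rfloor\le T/2$. By Markov's inequality, $P_0(N_i\le n)\ge3/4$. This event is determined by the interaction stopped just before the $(n+1)$st observation of arm $i$. We construct a law $P_i$ under which arm $i$ is best and the stopped interaction is close in total variation to that under $P_0$. On $\{N_i\le n\}$ the learner misses arm $i$ at least $T/2$ times. In each construction the scale $\Delta$ is at most $1$, because $T\ge\sigma^2k$.

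\emph{The term $\sigma^2d$.} Suppose that $d\ge8$. Let $\Gamma_0'=[I_d\ \ 0]$, and let the first $d$ arms be the candidates. Take $\beta_0=0$ under $P_0$ and $\beta_0=\Delta\iota_i$ under $P_i$, where $T\Delta^2=\sigma^2d/16$. The stopped interactions have Kullback--Leibler divergence at most $n\Delta^2/(2\sigma^2)\le1/8$. By Pinsker's inequality, $P_i(N_i\le n)\ge1/2$. The regret is at least $\Delta T/4=\sigma\sqrt{dT}/16$.

If $d<8$, give arm $1$ the mean feature $\iota_1$ and all other arms the mean feature $-\iota_1$, and let $\beta_0=\theta\iota_1$ with $\theta$ scalar. This is the one-dimensional case of Lemma~\ref{lem:assouad}(a) with one arm duplicated. It gives regret $\sigma\sqrt T/4\ge c\sigma\sqrt{dT}$.

\emph{The term $\tau^2k\sqrt d$.} We use the second-moment method of signal detection \cite{is}. Let $m=k$ and $T\Delta^2=\min\{\sigma^2k,\tau^2k\sqrt d\}/16$. Under $P_0$, take $\Gamma_0=0$. Under $P_i$, draw $\beta_0$ uniformly from $\{\pm d^{-1/2}\}^d$, give arm $i$ the mean feature $\Delta\beta_0$, and give the other arms mean feature zero. Arm $i$ then has mean reward $\Delta$, and the others have mean reward zero.

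Only the observations of arm $i$ differ between the two laws. Let $\tilde\beta$ be an independent copy of $\beta_0$. The chi-square divergence of the first $n$ observations satisfies
\[
1+\chi^2=e^{n\Delta^2/\sigma^2}\,\E e^{n\Delta^2\ip{\beta_0}{\tilde\beta}/\tau^2}=e^{n\Delta^2/\sigma^2}\cosh^d\Big(\frac{n\Delta^2}{\tau^2d}\Big)\le e^{1/4+1/32}.
\]
The total variation distance is at most $\frac12\sqrt{\chi^2}<0.3$, so $P_i(N_i\le n)\ge0.45$. Some instance in $\mathcal M$ therefore has regret at least $c\sqrt{T\min\{\sigma^2k,\tau^2k\sqrt d\}}$.

\emph{The term $\sigma\tau d\sqrt k$.} We hide the best arm among identically distributed Gaussian decoys, a device also used in \cite{jin}. Let $b_0,\dots,b_k$ be independent $N(0,I_d/(2d))$ vectors. Arm $j$ has mean feature $\Delta b_j$. Under $P_i$, for $0\le i\le k$, set $\beta_0=b_i$. Take $m=k$, and choose $i\ge1$ and $n$ as above.

Let $\mathcal G$ be the event that $3/8\le\|b_j\|^2\le1$ and $|\ip{b_j}{b_l}|\le1/8$ for all $j\ne l$. Each of these conditions fails with probability at most $Ce^{-cd}$. Thus $\Pr(\mathcal G)\ge7/8$ if $d\ge C_0\log k$ for a universal $C_0$, which we assume for now. Under $P_i$ and on $\mathcal G$, the instance lies in $\mathcal M$ and arm $i$ beats every other arm by at least $\Delta/4$.

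Let $X$ collect the first $n$ feature observations of arm $i$, and put $\mu=\E[b_i\mid X]$. By Gaussian conditioning, $b_i-\mu$ is independent of $X$, and
\begin{equation}\label{eq:mu}
\E\|\mu\|^2=\frac12\cdot\frac{n\Delta^2/\tau^2}{2d+n\Delta^2/\tau^2}\le\frac{n\Delta^2}{4d\tau^2}.
\end{equation}
We couple $P_0$ and $P_i$. Draw the following independently: $X$; the decoys $(b_j)_{j\ne0,i}$; a copy $\tilde\mu$ of $\mu$; and two copies $\zeta,\tilde\zeta$ of $b_i-\mu$. Then
\[
b_i=\beta_0=\mu+\zeta\quad\text{realizes }P_i,\qquad\quad b_i=\mu+\tilde\zeta,\ \ \beta_0=\tilde\mu+\zeta\quad\text{realizes }P_0 .
\]
Condition on all the variables just drawn. In the stopped interaction, the feature observations of each arm have the same law in both models: those of arm $i$ are the entries of $X$, and the other arms have the same means. The reward noise is independent of the features. The mean reward of an arm $j\ne i$ differs between the models by $\Delta\ip{b_j}{\mu-\tilde\mu}$. That of arm $i$ differs by $\Delta Q$, where
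\[
Q=\|\mu+\zeta\|^2-\ip{\mu+\tilde\zeta}{\tilde\mu+\zeta},\qquad\E Q^2\le C .
\]
By the chain rule and the convexity of the Kullback--Leibler divergence, the stopped interactions satisfy
\[
\mathrm{KL}\le\frac{\Delta^2}{2\sigma^2}\Big(T\,\E\max_{j\ne0,i}\ip{b_j}{\mu-\tilde\mu}^2+Cn\Big).
\]
The decoys are independent of $\mu-\tilde\mu$, so the expected maximum is at most $C(\log k)\E\|\mu\|^2/d$. With \eqref{eq:mu} and $n\le4T/k$, this gives
\[
\mathrm{KL}\le C\Big(\frac{(T\Delta^2)^2\log k}{\sigma^2\tau^2d^2k}+\frac{T\Delta^2}{\sigma^2k}\Big).
\]
Take $T\Delta^2=c\min\{\sigma^2k,\ \sigma\tau d\sqrt{k/\log k}\}$, with $c\le1$ small enough that $\mathrm{KL}\le1/32$. Pinsker's inequality then gives
\[
P_i(\{N_i\le n\}\cap\mathcal G)\ge\tfrac34-\tfrac18-\tfrac18=\tfrac12 .
\]
Hence some instance in $\mathcal M$ has expected regret at least $\Delta T/16$.

\emph{Combining the bounds.} If $d\ge C_0\log k$, the largest of the three bounds is at least $c\sqrt{DT}/(\log k)^{1/4}$. If $d<C_0\log k$, the first two suffice, because $\sigma\tau d\sqrt k\le d^{1/4}(\sigma^2d+\tau^2k\sqrt d)$.
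\end{proof}

\subsection*{Appendix B. Auxiliary Lemmas}

The first lemma rests on the least-squares recursion of Lai and Wei \cite{lw}, also used in \cite{dhk}. Part (c) is a self-normalized bound of the type in \cite{aps} that retains the one-step prediction errors.

\begin{lemma}\label{lem:rec}
For vectors $\phi_t$ and $\mu$, scalars $\eta_t$, and $\gamma>0$, define
\[
V_t=\gamma I+\sum_{s\le t}\phi_s\phi_s',\qquad S_t=\sum_{s\le t}\phi_s\eta_s-\gamma\mu,\qquad \Phi_t=\|S_t\|^2_{V_t^{-1}},
\]
and put $q_t=\|\phi_t\|^2_{V_{t-1}^{-1}}$, $f_t=\phi_t'V_{t-1}^{-1}S_{t-1}$ and $\Lambda_t=\log\det(V_t/\gamma)$.
\begin{itemize}
\item[(a)] $\sum_{s\le t}\min\{1,q_s\}\le2\Lambda_t$.
\item[(b)] $\Phi_t+\sum_{s\le t}(\eta_s-f_s)^2/(1+q_s)=\gamma\|\mu\|^2+\sum_{s\le t}\eta_s^2$. In particular,
\begin{equation}\label{eq:proj}
\Big\|\sum_{s\le t}\phi_s\eta_s\Big\|^2_{V_t^{-1}}\le\sum_{s\le t}\eta_s^2 .
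\end{equation}
\item[(c)] Suppose that $\mu$ is fixed, $\phi_t$ is $\mathcal F_{t-1}$-measurable, and $\eta_t$ is $\mathcal F_t$-measurable and conditionally $\nu$-subgaussian. With probability at least $1-\delta$, for all $t\ge0$,
\[
\Phi_t+\sum_{s\le t}\frac{f_s^2}{2+q_s}\le\gamma\|\mu\|^2+\nu^2\big(\Lambda_t+4\log(1/\delta)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\Lambda_t=\sum_{s\le t}\log(1+q_s)$ and $\min\{1,q\}\le2\log(1+q)$. By the Sherman--Morrison formula,
\[
\Phi_t-\Phi_{t-1}=\frac{-f_t^2+2f_t\eta_t+q_t\eta_t^2}{1+q_t}=\eta_t^2-\frac{(\eta_t-f_t)^2}{1+q_t}.
\]
Summing, with $\Phi_0=\gamma\|\mu\|^2$, proves (b). It also proves (c) when $\nu=0$.

Let $\nu>0$ and $0\le b\nu^2<1$. Write $e^{b\eta^2/2}=\E_ge^{\sqrt b\,g\eta}$ for an independent standard normal $g$. Applying the subgaussian bound and then integrating over $g$ gives
\[
\E\big[e^{a\eta_t+b\eta_t^2/2}\mid\mathcal F_{t-1}\big]\le(1-b\nu^2)^{-1/2}\exp\frac{a^2\nu^2}{2(1-b\nu^2)} .
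\]
Take $a=f_t/(2\nu^2(1+q_t))$ and $b=q_t/(2\nu^2(1+q_t))$. Then
\[
(1-b\nu^2)^{-1}=\frac{1+q_t}{1+q_t/2}\le\sqrt{1+q_t},\qquad\frac{a^2\nu^2}{2(1-b\nu^2)}=\frac{f_t^2}{4\nu^2(1+q_t)(2+q_t)} .
\]
It follows that
\[
\E\Big[\exp\frac{\Phi_t-\Phi_{t-1}}{4\nu^2}\,\Big|\,\mathcal F_{t-1}\Big]\le(1+q_t)^{1/4}\exp\Big(-\frac{f_t^2}{4\nu^2(2+q_t)}\Big).
\]
Hence $\exp\{[\Phi_t-\Phi_0+\sum_{s\le t}f_s^2/(2+q_s)]/(4\nu^2)-\Lambda_t/4\}$ is a nonnegative supermartingale starting at one. Ville's maximal inequality proves (c).
\end{proof}

The next lemma is the standard hypercube argument; compare \cite{dhk} and \cite[Chapter 24]{ls}.

\begin{lemma}\label{lem:assouad}
Let $\nu>0$ and $\Delta=(\nu/2)\sqrt{n/T}$. Consider instances indexed by $\theta\in\{\pm\Delta\}^n$ in which arm $z\in\R^n$ has mean reward $\ip z\theta$. Suppose that its observation laws under $\theta$ and $\tilde\theta$ have Kullback--Leibler divergence $\ip z{\theta-\tilde\theta}^2/(2\nu^2)$. For every algorithm:
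\begin{itemize}
\item[(a)] on the menu $\{\pm n^{-1/2}\}^n$, some $\theta$ has $\E R_T\ge\nu n\sqrt T/4$;
\item[(b)] on the menus $\{\pm\iota_{i_t}\}$, with $i_t$ i.i.d.\ uniform on $\{1,\dots,n\}$, some $\theta$ has $\E R_T\ge\nu\sqrt{nT}/4$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases, flipping one sign of $\theta$ contributes an expected divergence of $2\Delta^2/(n\nu^2)=1/(2T)$ per round. By Pinsker's inequality, the two laws of the history are within $1/2$ in total variation. For uniformly random $\theta$, any guess of a given sign based on the history is therefore wrong with probability at least $1/4$. In (a), each round guesses $n$ signs and each error costs $2\Delta/\sqrt n$, for a total of at least $T\sqrt n\Delta/2$. In (b), each round guesses one sign, whose index is independent of the history, and an error costs $2\Delta$, for a total of at least $T\Delta/2$.
\end{proof}

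The following is a volumetric spanner \cite{hk}. The exchange proof follows \cite{bmv}.

\begin{lemma}\label{lem:span}
Every nonempty finite $\mathcal A\subset\R^k$ contains $z^1,\dots,z^{2k}$, with repetitions allowed, such that each $z\in\mathcal A$ equals $\sum_i\psi_iz^i$ for some $\psi$ with $\|\psi\|\le1$.
\end{lemma}

\begin{proof}
Work in the span of $\mathcal A$, which we may assume is nonzero. Choose the $z^i$ to maximize $\det V$, where $V=\sum_iz^i(z^i)'$. Adding $z$ multiplies the determinant by $1+g$, where $g=z'V^{-1}z$. The leverages of the resulting $2k+1$ points sum to at most $k$. Deleting the point of least leverage therefore multiplies the determinant by at least $1-k/(2k+1)>1/2$. Maximality forces $g\le1$. Take $\psi_i=(z^i)'V^{-1}z$, so that $\|\psi\|^2=g$.
\end{proof}

\begin{lemma}[{\cite[Theorem II.13]{ds}}]\label{lem:gauss}
Let $M$ be an $n\times m$ matrix of independent standard normal variables, with $n\ge m$, and let $t>0$. Its extreme singular values satisfy each of
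\[
s_{\max}(M)\le\sqrt n+\sqrt m+t,\qquad s_{\min}(M)\ge\sqrt n-\sqrt m-t
\]
with probability at least $1-e^{-t^2/2}$.
\end{lemma}

The upper bound also holds when the rows are independent $N(0,\Sigma)$ with $\Sigma\preceq I$, since such a matrix has the law of $M\Sigma^{1/2}$.

\end{document}
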